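\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rem}{\mathcal{R}}

\title{Prescribing the Growth Rates of a Scalar Integral Difference Equation across the Lebesgue Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

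\begin{abstract}
For an Integral Difference Equation with pointwise delays and an integrable kernel, the growth rate in $L^p$ equals the spectral abscissa for every $p$ (see \cite{BAB}). We determine, up to uniform closure, how this rate can depend on $p$ when the kernel is a general finite measure with compact support and no atom at zero. If there is a characteristic root, the rate is a convex nondecreasing function of $|2/p-1|$. Conversely, every Lipschitz function of this kind, after adding an arbitrarily small positive multiple of a fixed entropy function, is exactly the growth rate of a scalar equation with a sufficiently long delay, for all $p\in[1,\infty]$ at once. The same functions are the best rates that hold with a common constant for suitable $L^1$-bounded sequences of smooth kernels.
\end{abstract}

\section{Introduction}

Integral Difference Equations (IDEs) have the form $X+\mu*X=0$, where the measure $\mu$ describes the delays. They govern the stability of neutral equations \cite{Hale,Henry} and of one-dimensional hyperbolic systems \cite{BC}, and these applications call for different state spaces. When $\mu$ consists of point masses and an integrable density, the choice does not matter. The roots of the characteristic equation decide exponential stability for continuous data \cite[Chapter~9]{Hale}, and Braun, Auriol and Brivadis \cite{BAB}, building on \cite[Chapter~4]{GLS}, proved that they also decide it in every $L^p$, in the bounded Borel functions, and in $BV$. For general measures, Chitour, Gon\c{c}alves Netto and Mazanti \cite{CGM} impose equality of the growth rate and the spectral abscissa as a hypothesis.

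Harmonic analysis suggests that such a hypothesis is needed. The spectrum of convolution by a measure can be larger than the closure of the range of its Fourier transform. This is due to Wiener and Pitt \cite{WP} on $L^1$ and to Igari \cite{Igari} on $L^p$, $p\ne2$. Sato \cite{Sato} found a single measure that does this for all $p\neq 2$; see \cite{CL} for a recent account. Sarnak \cite{Sarnak} bounded $L^p$ spectra by interpolation and computed them for some classical singular measures. The closest realization result that we know is that of Ohrysko and Roginskaya \cite{OR}, who prescribe the norm of a measure together with its spectral radii on $L^1$ and $L^2$. We know of no earlier result that prescribes a nonconstant dependence on $p$ throughout $(1,\infty)$, either for a spectral radius or for a growth rate.

This paper shows that, up to uniform closure, interpolation and duality are the only constraints on this dependence. Put
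\begin{equation}\label{eq:J}
s=s(p):=\Big|\frac2p-1\Big|,\qquad J(s):=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)\in[0,\log2].
\end{equation}
If an IDE has a characteristic root, its growth rate $\omega_p$ in $L^p$ is a convex nondecreasing function of $s$. Our main result, Theorem~\ref{thm:main}, is the following converse. Let $\phi_0$ be convex and nondecreasing on $[0,1]$ and Lipschitz on $[0,1)$, and let $\varepsilon>0$. For every large $\tau$, some real scalar IDE with delays in $[\tau,\tau+1]$ satisfies
\[
\omega_p=\phi_0(s)+\varepsilon J(s)\qquad\text{for all }p\in[1,\infty].
\]
This also identifies all the possible sets of exponents for which an IDE is stable. For instance, one scalar equation is exponentially stable in $L^p$ if and only if $3/2<p<3$. Theorem~\ref{thm:smooth} shows that the same functions appear inside the class of \cite{BAB}, as soon as the constant in the decay estimate is required to be uniform over a bounded family of kernels. We do not know whether the term $\varepsilon J$ can be removed.

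The main ingredient is a family of measures on finite groups, built from Hadamard matrices, for whose powers we have upper bounds in every $L^p$ that are asymptotically attained at one chosen exponent. These bounds serve as tangents to the prescribed function. The measures are then combined in a generalized Riesz product, a classical device also used in \cite{Sato}. The point is to do so without increasing any growth rate.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:prelim} gives the constraints valid for every IDE. Section~\ref{sec:main} contains the construction, and Section~\ref{sec:smooth} treats smooth kernels. The measures on finite groups are built in Appendix~\ref{app}.

\section{Mathematical setting and notation}\label{sec:notation}

The conjugate exponent of $p$ is $p'$. We denote by $\K$ the set of convex nondecreasing functions from $[0,1]$ to $\R$. They are continuous on $[0,1)$ and may jump at $1$. Derivatives of convex functions are right derivatives. The function $J$ of \eqref{eq:J} belongs to $\K$, and
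\begin{equation}\label{eq:J2}
J'(s)=\operatorname{artanh}s,\qquad J''(s)=\frac1{1-s^2}\ge\max\big(1,J'(s)^2\big).
\end{equation}

We use finite measures on $\R$, on tori $\T^D$ with $\T=\R/\Z$, and on finite abelian groups. An integrable function is identified with a measure, and a measure with its convolution operator. The Haar probability measure of a torus is $m$, and $\langle f,g\rangle=\int f\bar g$. Norms of functions are written $\|f\|_{L^p}$, whereas $\|\nu\|_p$ is \emph{the norm of convolution by $\nu$ on complex $L^p$}. Thus $\|\nu\|_1$ is the total variation of $\nu$, and $\|\nu\|_2$ is the supremum norm of its Fourier transform. By duality, the Riesz--Thorin theorem and Fubini's theorem,
\begin{equation}\label{eq:RT}
\|\nu\|_2\le\|\nu\|_p=\|\nu\|_{p'}\le\|\nu\|_1^{s}\|\nu\|_2^{1-s},\qquad \|\nu\otimes\nu'\|_p\le\|\nu\|_p\|\nu'\|_p.
\end{equation}
Convolution powers are written $\nu^{*j}$, and $\hat\nu(z)=\int e^{-zt}\nu(dt)$ is the Laplace transform. For a function $P$ on $\T$ and an integer $N\ge1$, we set $P_N(t):=P(Nt)$ for $t\in\R$.

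\section{IDE with a measure kernel and preliminary results}\label{sec:prelim}

Let $V$ be one of the state spaces of \cite{BAB}: $L^p$, the space $B^\infty$ of bounded Borel functions with the supremum norm, or $BV$ with the sum of the supremum norm and the variation. For $X_0\in V([-\tau_*,0],\R^n)$, consider
\begin{equation}\label{eq:IDE}
\begin{cases}
X(t)+\int_{[0,\tau_*]}\mu(du)X(t-u)=0,& t>0,\\
X(t)=X_0(t),&-\tau_*\le t\le0.
\end{cases}
\end{equation}
The equation holds almost everywhere if $V=L^p$, and everywhere otherwise. We write $X_t(u)=X(t+u)$ for $u\in[-\tau_*,0]$. The following assumption is in force throughout.

\begin{assum}
The kernel $\mu$ is a finite real $n\times n$ matrix-valued measure on $[0,\tau_*]$, and $\mu(\{0\})=0$.
\end{assum}

\begin{defn}[Growth rate and spectral abscissa]
The growth rate $\omega_V$ is the infimum of the $\omega\in\R$ for which there is $C$ such that all solutions of \eqref{eq:IDE} satisfy
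\begin{equation}\label{eq:est}
\|X_t\|_V\le Ce^{\omega t}\|X_0\|_V,\qquad t\ge0.
\end{equation}
We write $\omega_p$ for $\omega_{L^p}$. Exponential stability in $V$ means $\omega_V<0$. The characteristic roots are the zeros of $\det\Delta$, where $\Delta(z)=I+\hat\mu(z)$. The spectral abscissa $\alpha$ is the supremum of their real parts.
\end{defn}

For large $\omega$, the total variation of $e^{-\omega\cdot}\mu$ is less than one. Hence $G:=\sum_{j\ge0}(-\mu)^{*j}$ is a locally finite measure of at most exponential growth. Extend $X_0$ by zero. On $(0,\infty)$, the unique solution of \eqref{eq:IDE} is $G*f$, where $f=-\mathbf 1_{(0,\infty)}(\mu*X_0)$ is supported in $[0,\tau_*]$. Conversely, for any $f\in V([0,\tau_*])$ extended by zero, $G*f$ solves the homogeneous equation for $t>\tau_*$. Define $T(t)f:=(G*f)_t$ for such $f$. It follows that \eqref{eq:est} is equivalent to
\begin{equation}\label{eq:T}
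\|T(t)\|_{V\to V}\le C'e^{\omega t},\qquad t\ge0.
\end{equation}
The constants $C$ and $C'$ control each other, given $n$, $\omega$, $\tau_*$ and bounds on the total variations of $\mu$ and $G$ on $[0,\tau_*]$. Allowing complex data only affects the constants.

The next proposition collects consequences of standard arguments.

\begin{prop}\label{prop:nec}
We have $\omega_2=\alpha$ and $\omega_1=\omega_\infty=\omega_{B^\infty}=\omega_{BV}$. If $\omega_p>-\infty$ for some $p\in(1,\infty)$, in particular if there is a characteristic root, then there is $\phi\in\K$ with $\omega_p=\phi(s(p))$ for all $p\in[1,\infty]$. We call $\phi$ the \emph{profile} of the IDE.
\end{prop}

\begin{proof}
By \eqref{eq:T}, $\omega_V=\limsup_{t\to\infty}t^{-1}\log\|T(t)\|_{V\to V}$. For each entry $G_{ik}$ of $G$, the bilinear form $(f,g)\mapsto(G_{ik}*f*g)(t)$ is symmetric. So each entry of $T(t)$ has the same norm on $L^p$ and $L^{p'}$, and $\omega_p=\omega_{p'}$. By the Riesz--Thorin theorem, $\omega_p\in[-\infty,\infty)$ is convex in $1/p$. This proves the last assertion.

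Let $\gamma=\limsup t^{-1}\log|G|((t-\tau_*,t))$. Then $\omega_V\le\gamma$ for every $V$. Letting $f$ run through an approximate identity gives $\omega_1\ge\gamma$, and $\omega_{B^\infty}\ge\omega_\infty=\omega_1$. For $f(u)=(\tau_*-u)\mathbf 1_{[0,\tau_*]}(u)$ we have $\tau_*G=(G*f)'+G*\mathbf 1_{[0,\tau_*]}$, whence $\omega_{BV}\ge\gamma$.

Exponential solutions give $\omega_2\ge\alpha$. Conversely, let $\omega>\alpha$. The function $\det\Delta$ is bounded on right half-planes and tends uniformly to $1$ as $\Re z\to+\infty$. Suppose that $\det\Delta(z_j)\to0$ with $\Re z_j\ge\omega$. By Montel's theorem, a subsequence of $\det\Delta(\cdot+i\Im z_j)$ converges on $\{\Re z>\alpha\}$ to a function that has a zero without vanishing identically. This contradicts Hurwitz's theorem. Hence $\Delta^{-1}$ is bounded on $\{\Re z\ge\omega\}$, and the Paley--Wiener theorem gives $\omega_2\le\omega$.
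\end{proof}

\section{Prescribed growth rates for the IDE}\label{sec:main}

From now on the measures that we construct are scalar. We state four lemmas before the main theorem. The first provides the building blocks, the second combines them, and the last two carry the result from a torus to the real line.

\begin{defn}[Admissible function]
Let $M,\Lambda\ge1$. A function $\Phi$ on $[0,1]$ is $(M,\Lambda)$-admissible if $\Phi-\Lambda J\in\K$, $\Phi(1)=0$ and $\Phi'(1/2)\le M\Lambda$.
\end{defn}

\begin{lem}\label{lem:block}
For every $M\ge1$ there is $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$, let $\Phi$ be $(M,\Lambda)$-admissible, let $s_0\in(0,1]$, $p_0=2/(1+s_0)$, and let $k\ge1$ be an integer. Then there are a real measure $\sigma$ and bounded functions $f,g$ on some torus such that:
\begin{enumerate}
\item[(i)] one translation of the torus changes the signs of both $\sigma$ and $f$;
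\item[(ii)] $\|\sigma\|_1\le e^{-(1-s_0)}$ and $\|\sigma\|_2<e^{\Phi(0)}$;
\item[(iii)] $\|f\|_{L^{p_0}}=\|g\|_{L^{p_0'}}=1$, and $|\langle\sigma^{*j}*f,g\rangle-e^{j\Phi(s_0)}|<1/k$ for $0\le j\le k$;
\item[(iv)] if $s_0=1$, then $\|\sigma\|_2\le1/k$; if $s_0<1$, then $\|\sigma\|_2\le\sqrt{1-s_0}$ and
\[
\|\sigma^{*j}\|_p\le Ce^{j(\Phi(s(p))+\eta)}\qquad\text{for all }p\in[1,2],\ j\ge1,\ \eta>0,
\]
where $C$ depends only on $\eta$, $M$ and $\Lambda$.
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{app}.

Call a real measure $\sigma$ on a torus a \emph{block} if $\|\sigma\|_1\le1$ and some translation changes its sign. Its \emph{majorant} $\lambda:=|\sigma|+(1-\|\sigma\|_1)m$ is invariant under that translation. Hence $\lambda*\sigma=0$, and $\lambda\pm\sigma$ are probability measures. For a finite family of blocks $(\sigma_i)_{i\in S}$, define measures $E_S,O_S$ on the product torus by
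\[
E_S\pm O_S=\bigotimes_{i\in S}(\lambda_i\pm\sigma_i).
\]
Then $E_S$ is a probability measure and $|O_S|\le E_S$. When the product is expanded, $O_S$ collects the terms with an odd number of factors $\sigma_i$. Two distinct terms of the expansion have convolution zero. In particular $E_S*O_S=0$, and powers can be computed term by term.

\begin{lem}\label{lem:prod}
Let $1<p\le2$, $r>0$, $0<\beta<1$ and $C_0\ge1$. Suppose that each block $\sigma_i$, $i\in S$, satisfies one of the conditions
\begin{enumerate}
\item[(a)] $\|\sigma_i\|_2^{1-s}\le r$;
\item[(b)] $\|\sigma_i\|_1\le\beta$, and $\|\sigma_i^{*j}\|_p\le C_0r^j$ for all $j\ge1$.
\end{enumerate}
Then $\|O_S^{*j}\|_p\le Cr^j$ for all $j\ge1$, where $C$ depends only on $p,r,\beta,C_0$.
\end{lem}

\begin{proof}
For a partition $S=S'\cup S''$, we have $O_S^{*j}=O_{S'}^{*j}\otimes E_{S''}^{*j}+E_{S'}^{*j}\otimes O_{S''}^{*j}$. So we may assume that all the blocks satisfy the same condition. Under (a), note that the terms of $O_S$ have disjoint Fourier supports. Thus $\|O_S\|_2\le\max_i\|\sigma_i\|_2$, and \eqref{eq:RT} gives $\|O_S\|_p\le r$.

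Under (b), we use an estimate of the kind underlying Rosenthal's inequality \cite{Ros}: there is $c_p>0$ such that, on any torus,
\begin{equation}\label{eq:contr}
\textstyle\int d\nu=0\ \text{ and }\ \|\nu\|_p\le c_p\quad\Longrightarrow\quad\|m+\nu\|_p\le1.
\end{equation}
By duality, it suffices to prove this for $2\le p<\infty$. For $a,w\in\C$, the quantity $|a+w|^p-|a|^p-p|a|^{p-2}\Re(\bar aw)$ is comparable to $|a|^{p-2}|w|^2+|w|^p$, with constants depending only on $p$. Indeed, by homogeneity take $a=1$, and use strict convexity and the behavior as $w\to0$ and $w\to\infty$. Hence, for $f_0$ of mean zero, $\|a+f_0\|_{L^p}^p-|a|^p$ is comparable to $|a|^{p-2}\|f_0\|_{L^2}^2+\|f_0\|_{L^p}^p$. Since $(m+\nu)*(a+f_0)=a+\nu*f_0$ and $\|\nu\|_2\le\|\nu\|_p$, this proves \eqref{eq:contr}.

Now $\lambda_i^{*j}-m=|\sigma_i|^{*j}-\|\sigma_i\|_1^jm$ has total variation at most $2\beta^j$. Since $\|O_S^{*j}\|_p\le1$, we may assume that $2\beta^j\le c_p/2$ and that $R:=c_p/(2C_0r^j)>1$. By \eqref{eq:contr}, the polynomial
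\[
Y(z):=\bigotimes_{i\in S}(\lambda_i^{*j}+z\sigma_i^{*j})
\]
satisfies $\|Y(z)\|_p\le1$ for complex $|z|\le R$. Its odd part vanishes at $0$ and equals $O_S^{*j}$ at $1$. The Schwarz lemma yields $\|O_S^{*j}\|_p\le1/R$.
\end{proof}

The next two lemmas are transference arguments of a classical type (compare \cite{Meyer,Jodeit}). Let $\F$ be a product of Fej\'er kernels on $\T^D$, and let $\mathbf n\in\Z^D$ be such that $\xi\mapsto\xi\cdot\mathbf n$ is injective on the frequencies of $\F$. For a function $f$ and a measure $\nu$ on $\T^D$, define trigonometric polynomials on $\T$ by
\[
Bf(t):=(\F*f)(t\mathbf n),\qquad\nu^\sharp(t):=(\F*\F*\nu)(t\mathbf n).
\]

\begin{lem}\label{lem:circle}
The operator $B$ is a contraction from $L^p(\T^D)$ to $L^p(\T)$ for every $p$. The map $\nu\mapsto\nu^\sharp$ preserves positivity and total mass. Moreover,
\[
\nu_1^\sharp*\nu_2^\sharp=(\F^{*2}*\nu_1*\nu_2)^\sharp,\qquad \nu^\sharp*Bf=B(\F^{*2}*\nu*f),\qquad\langle Bf,Bg\rangle=\langle\F^{*2}*f,g\rangle,
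\]
and $\|(\nu^\sharp)^{*j}\|_p\le\|\nu^{*j}\|_p$ for $j\ge1$.
\end{lem}

\begin{proof}
By injectivity, substituting $t\mathbf n$ preserves means, inner products and convolutions of polynomials whose frequencies are among those of $\F$. This gives the identities. The kernel $\F(t\mathbf n-y)$ of $B$ is nonnegative and has integral one in each variable, so $B$ and $B^*$ are contractions on every $L^p$. Finally, as an operator, $(\nu^\sharp)^{*j}=B\,(\F^{*(2j-2)}*\nu^{*j})\,B^*$.
\end{proof}

\begin{lem}\label{lem:line}
Let $a,b\in C_c^1(\R)$, and let $P,Q$ be trigonometric polynomials of norm at most one in $L^1(\T)$. For all $N$ and $p$,
\[
\|(aP_N)*(bQ_N)-(a*b)(P*Q)_N\|_1\le\frac CN,\qquad\|aP_N\|_p\le\|a\|_1\|P\|_p+\frac CN,
\]
where $C$ depends only on bounds for the supports and the $C^1$ norms of $a$ and $b$.
\end{lem}

\begin{proof}
We have
\[
(aP_N)*(bQ_N)(t)=\int_0^1P(u)Q(Nt-u)\,\frac1N\sum_{i\in\Z}a\Big(\frac{u+i}N\Big)b\Big(t-\frac{u+i}N\Big)\,du.
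\]
The Riemann sum is within $C/N$ of $(a*b)(t)$, and both vanish outside a fixed interval. Integrating in $t$ gives the first estimate.

Let $\chi(t)=\max(1-|t|,0)$. Cut $\R$ into the intervals $[u+i,u+i+1)$, $i\in\Z$, identify each with $\T$, and convolve by $P$ on each. The average of these operators over $u\in[0,1]$ is convolution by $\chi P$ on $\R$, so $\|\chi P\|_p\le\|P\|_p$. For the interpolant $\tilde a(t)=\sum_ia(i/N)\chi(Nt-i)$, scaling gives $\|\tilde aP_N\|_p\le N^{-1}\sum_i|a(i/N)|\,\|P\|_p$. As $\|(a-\tilde a)P_N\|_1\le C/N$, the second estimate follows.
\end{proof}

\begin{thm}[Prescribed growth rates]\label{thm:main}
Let $\phi_0\in\K$ be Lipschitz on $[0,1)$, let $\varepsilon>0$, and set $\phi=\phi_0+\varepsilon J$. For every sufficiently large $\tau$, there is a finite real scalar measure $\mu$ supported in $[\tau,\tau+1]$ such that the IDE \eqref{eq:IDE}, with $\tau_*=\tau+1$, satisfies
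\[
\omega_p=\phi\big(|2/p-1|\big)\qquad\text{for all }p\in[1,\infty].
\]
In particular, $\alpha=\phi(0)$ and $\omega_{B^\infty}=\omega_{BV}=\phi(1)$.
\end{thm}

\begin{proof}
Multiplying $\mu$ by $e^{c\,\cdot}$ shifts the roots and all the growth rates by $c$. We therefore assume that $\phi(0)=0$.

\medskip
\emph{Step 1: choice of $\tau$.} For a nonzero positive measure $\rho$ on $[\tau,\tau+1]$, put
\[
\Phi_\rho(s):=\log\hat\rho(\phi(1))-\log\hat\rho(\phi(s)).
\]
Let $L=-\log\hat\rho$ on $\R$. At each point, $L'$ is the mean and $-L''$ is the variance of a probability measure on $[\tau,\tau+1]$. So $\tau\le L'\le\tau+1$ and $L''\ge-1/4$. If $A$ is the Lipschitz constant of $\phi_0$, then \eqref{eq:J2} gives, in the sense of distributions on $(0,1)$,
\[
\Phi_\rho'\ge\tau\varepsilon J',\qquad\Phi_\rho''\ge\tau\varepsilon J''-\tfrac14(A+\varepsilon J')^2\ge\big(\tau\varepsilon-\tfrac14(A+\varepsilon)^2\big)J''.
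\]
Also $\Phi_\rho'(1/2)\le(\tau+1)(A+\varepsilon)$, and $\Phi_\rho(1^-)\le\Phi_\rho(1)=0$. Set $M=4(A+\varepsilon)/\varepsilon$ and $\Lambda=\varepsilon\tau/2$. For all large $\tau$, we have $\Lambda\ge\Lambda_0(M)$ and every $\Phi_\rho$ is $(M,\Lambda)$-admissible. Fix such a $\tau$.

\medskip
\emph{Step 2: construction.} Let $(s_k)_{k\ge1}$ be a sequence in $(0,1]$ that takes each rational value infinitely often. Fix smooth probability densities $a$ and $\rho_0$ with compact supports in $(0,1)$ and $(\tau,\tau+1)$ respectively, and let $\nu_0=0$. We construct smooth real functions by the rule
\begin{equation}\label{eq:rec}
\rho_k\pm\nu_k=(\rho_{k-1}\pm\nu_{k-1})\,(\lambda_k^\sharp\pm\sigma_k^\sharp)_{N_k},
\end{equation}
where $\sigma_k$ is a block with majorant $\lambda_k$. Both right-hand sides are nonnegative, so $|\nu_k|\le\rho_k$. Write $Z_k=\hat\rho_k(\phi(1))$ and $\Phi_k=\Phi_{\rho_k}$. We will ensure that
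\begin{equation}\label{eq:inv}
\|\nu_k\|_2<Z_k,\qquad|\hat\rho_k-\hat\rho_{k-1}|\le2^{-k-1}\ \text{ on }[0,\phi(1)].
\end{equation}
In particular, $1/2\le\|\rho_k\|_1\le3/2$. Suppose that $\rho_{k-1},\nu_{k-1}$ have been constructed. We make three choices, in this order.

First, since the spectral radius of $\nu_{k-1}$ in $L^1(\R)$ is $\|\nu_{k-1}\|_2<Z_{k-1}$, choose $j_k\ge k$ with $\|\nu_{k-1}^{*j_k}\|_1\le Z_{k-1}^{j_k}$.

Second, apply Lemma~\ref{lem:block} to $\Phi_{k-1}$, $s_k$ and $k$, obtaining $\sigma_k,f,g$. Choose a Fej\'er kernel $\F_k$ of high degree and a vector $\mathbf n_k$ as in Lemma~\ref{lem:circle}, and set $f_k=Bf$, $g_k=Bg$. By Lemma~\ref{lem:block}(i), (iii) and the convergence of Fej\'er means in $L^2$, we obtain
\begin{equation}\label{eq:test}
\lambda_k^\sharp*f_k=0,\qquad\big|\langle(\sigma_k^\sharp)^{*j}*f_k,g_k\rangle-e^{j\Phi_{k-1}(s_k)}\big|<1/k\quad(0\le j\le k).
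\end{equation}

Third, choose for $N_k$ a multiple of $N_{k-1}$ (with $N_0=1$) so large that the following three requirements hold.

(R1) The vector $(N_i\mathbf n_i)_{i\le k}$ has the injectivity property for $\bigotimes_{i\le k}\F_i$. This holds for large $N_k$ because only finitely many frequencies are involved.

(R2) The conditions \eqref{eq:inv} hold. As $N_k\to\infty$, we have $\hat\rho_k\to\hat\rho_{k-1}$ uniformly on $[0,\phi(1)]$, because $\lambda_k^\sharp$ and $\sigma_k^\sharp$ have means $1$ and $0$. The Fourier transform of $\nu_k=\nu_{k-1}(\lambda_k^\sharp)_{N_k}+\rho_{k-1}(\sigma_k^\sharp)_{N_k}$ is a finite combination of translates of those of $\nu_{k-1}$ and $\rho_{k-1}$. These translates move apart, since $\lambda_k^\sharp$ and $\sigma_k^\sharp$ have no common frequency. Thus
\[
\limsup_{N_k\to\infty}\|\nu_k\|_2\le\max\big(\|\nu_{k-1}\|_2,\ \|\rho_{k-1}\|_1\|\sigma_k\|_2\big)<Z_{k-1},
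\]
by Lemma~\ref{lem:block}(ii) and the identity $\|\rho_{k-1}\|_1e^{\Phi_{k-1}(0)}=Z_{k-1}$. So (R2) holds for large $N_k$.

(R3) Let $E,O$ be \emph{any} trigonometric polynomials on $\T$ such that
\begin{equation}\label{eq:EO}
\|E\|_1\le1,\quad\|O\|_1\le1,\quad E*O=0,\quad E*f_k=0,\quad O*f_k=\sigma_k^\sharp*f_k,
\end{equation}
and put $\theta=\nu_{k-1}E_{N_k}+\rho_{k-1}O_{N_k}$. Then, for $j=j_k$, all $p$ and all $\omega\in[0,\phi(1)]$,
\begin{equation}\label{eq:U}
\|e^{-\omega\cdot}\theta^{*j}\|_p\le Z_{k-1}^j+\hat\rho_{k-1}(\omega)^j\|O^{*j}\|_p+k^{-j},
\end{equation}
and, for $0\le j\le k$ and all $b\in C_c^1(\R)$,
\begin{equation}\label{eq:L}
\Big|\big\langle\theta^{*j}*(a\,(f_k)_{N_k}),\,b\,(g_k)_{N_k}\big\rangle-e^{j\Phi_{k-1}(s_k)}\langle\rho_{k-1}^{*j}*a,b\rangle\Big|\le\frac{2^{j+1}}k\|b\|_{C^1}.
\end{equation}
To see that (R3) holds for large $N_k$, expand $\theta^{*j}$ and apply the first estimate of Lemma~\ref{lem:line} repeatedly. Since $E*O=0$, for $1\le j\le j_k$ we get
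\[
\theta^{*j}=\nu_{k-1}^{*j}(E^{*j})_{N_k}+\rho_{k-1}^{*j}(O^{*j})_{N_k}
\]
up to an error that tends to zero in $L^1$ as $N_k\to\infty$, uniformly in $E,O$. The second estimate of the lemma then gives \eqref{eq:U}. In the same way,
\[
\theta^{*j}*(a\,(f_k)_{N_k})=(\rho_{k-1}^{*j}*a)\,\big((\sigma_k^\sharp)^{*j}*f_k\big)_{N_k}
\]
up to such an error. Pair this with $b\,(g_k)_{N_k}$, noting that $g_k$ is bounded and already fixed. An integration by parts disposes of the nonzero frequencies, and \eqref{eq:test} gives \eqref{eq:L}. This completes the induction.

By \eqref{eq:inv} and uniqueness of Laplace transforms, $\rho_k$ converges weakly to a nonzero positive measure $\rho$. Put $Z=\hat\rho(\phi(1))$ and $\Phi=\Phi_\rho$. Then $Z_k\to Z>0$, $\Phi_k\to\Phi$ uniformly, and
\begin{equation}\label{eq:key}
\hat\rho(\phi(s))\,e^{\Phi(s)}=Z\qquad(0\le s\le1).
\end{equation}
Let $\nu$ be a weak limit point of $(\nu_k)$, and define
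\begin{equation}\label{eq:mu}
\mu_k:=-\nu_k/Z_k,\qquad\mu:=-\nu/Z.
\end{equation}

Let $l\ge k$ and $S=\{k,\dots,l\}$. By (R1), we may form $E=E_S^\sharp$ and $O=O_S^\sharp$ with the kernel $\bigotimes_{i\in S}\F_i$ and the integer vector $(N_i\mathbf n_i/N_k)_{i\in S}$. By \eqref{eq:rec}, the corresponding $\theta$ is $\nu_l$. Conditions \eqref{eq:EO} follow from Lemma~\ref{lem:circle}. For the last two, note that $E_S\pm O_S$ acts as $\lambda_k\pm\sigma_k$ on functions of the $k$-th factor alone. Hence \eqref{eq:U} and \eqref{eq:L} hold for $\theta=\nu_l$, with $\|O^{*j}\|_p\le\|O_S^{*j}\|_p$.

\medskip
\emph{Step 3: upper bound.} Fix $p\in[1,2]$, and let $s=s(p)$, $\omega=\phi(s)$ and $r>e^{\Phi(s)}$. We claim that, for large $k$,
\[
\|O_{\{k,\dots,l\}}^{*j}\|_p\le Cr^j,
\]
with $C$ independent of $j,k,l$. For $p=1$ this is clear, since $r>1$. Let $p>1$, and consider a large index $i$ for which condition (a) of Lemma~\ref{lem:prod} fails. By Lemma~\ref{lem:block}(iv), we have $s_i<1$ and $1-s_i>r^{2/(1-s)}$. Thus $\|\sigma_i\|_1\le\beta:=\exp(-r^{2/(1-s)})<1$. Since $\Phi_{i-1}(s)\to\Phi(s)$, Lemma~\ref{lem:block}(iv) also gives $\|\sigma_i^{*j}\|_p\le C_0r^j$, with $C_0$ independent of $i$. So (b) holds, and Lemma~\ref{lem:prod} proves the claim.

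Insert the claim in \eqref{eq:U}, use $j_k\to\infty$ and \eqref{eq:key}, and let $r$ decrease to $e^{\Phi(s)}$. This gives
\[
\limsup_{k\to\infty}\ \sup_{l\ge k}\|e^{-\omega\cdot}\mu_l^{*j_k}\|_p^{1/j_k}\le1.
\]
Let $c>0$. On the support of $\mu_l^{*j}$ we have $e^{-ct}=e^{-cj\tau}e^{-c|t-j\tau|}$. The last factor is an average of the functions $e^{i\xi(t-j\tau)}$, $\xi\in\R$, so multiplying by it does not increase $\|\cdot\|_p$. Hence there is $k$ such that
\[
\big\|(e^{-(\omega+c)\cdot}\mu_l)^{*j_k}\big\|_p\le\tfrac12\qquad\text{for all }l\ge k.
\]
The same bound holds for $\mu$, because weak convergence of measures with a common compact support passes to convolution powers, and $\|\cdot\|_p$ is lower semicontinuous under it. The total variations of the $\mu_l$ are bounded, so
\begin{equation}\label{eq:Neumann}
\sup_{l\ge k}\ \sum_{j\ge0}\big\|(e^{-(\omega+c)\cdot}\mu_l)^{*j}\big\|_p<\infty,
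\end{equation}
and the series for $\mu$ converges as well. Thus convolution by $e^{-(\omega+c)\cdot}G$ is bounded on $L^p(\R)$, which gives \eqref{eq:T} with the rate $\omega+c$. We conclude that $\omega_p\le\phi(s)$.

\medskip
\emph{Step 4: lower bound.} Let $s\in(0,1]$ be rational, $p=2/(1+s)$ and $\omega=\phi(s)$. Suppose that $\omega_p<\omega$, and consider only the indices $k$ with $s_k=s$. The functions $a\,(f_k)_{N_k}$ are supported in $[0,1]$ and bounded in $L^p$. The functions $(g_k)_{N_k}$ have $L^{p'}$ norm at most one on each unit interval. Summing \eqref{eq:T} over unit intervals, we find $C$ such that
\[
\big|\big\langle G*(a\,(f_k)_{N_k}),\,b\,(g_k)_{N_k}\big\rangle\big|\le C
\]
for all these $k$ and all $b\in C_c^1(\R)$ with $0\le b\le e^{-\omega\cdot}$.

Here $G=\sum_jZ^{-j}\nu^{*j}$, and for fixed $b$ only a fixed finite number of terms contribute. Estimate \eqref{eq:L} passes from $\nu_l$ to $\nu$. Letting $k\to\infty$, we obtain
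\[
\sum_{j\ge0}Z^{-j}e^{j\Phi(s)}\langle\rho^{*j}*a,b\rangle\le C.
\]
All the terms are nonnegative. As $b$ increases to $e^{-\omega\cdot}$, each of them tends to $\hat a(\omega)>0$ by \eqref{eq:key}. This is a contradiction, so $\omega_p=\phi(s)$.

By Proposition~\ref{prop:nec}, the IDE has a profile in $\K$. It agrees with $\phi$ at the rationals of $(0,1]$, and hence everywhere, by continuity on $[0,1)$. The same proposition gives the remaining assertions.
\end{proof}

\begin{cor}\label{cor}
Consider all IDEs \eqref{eq:IDE} that have a characteristic root, with arbitrary $n$ and $\tau_*$.
\begin{enumerate}
\item The closure of the set of their profiles, for uniform convergence on $[0,1]$, is $\K$.
\item The possible sets $\{p:\text{the IDE is exponentially stable in }L^p\}$ are exactly $\emptyset$, $[1,\infty]$, and the intervals $(p_0,p_0')$ with $1\le p_0<2$.
\item If $0<s_1<1$, every $\phi\in C^2([0,s_1])$ with $\phi'(0)\ge0$ and $\phi''>0$ is the restriction of a profile.
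\end{enumerate}
Scalar equations suffice for all the examples.
\end{cor}

\begin{proof}
The set $\K$ is closed. Given $\phi\in\K$, replace it on $[s_1,1)$ by its tangent at $s_1$, keeping its value at $1$. The new function is in $\K$, is Lipschitz on $[0,1)$, and is within $\phi(1^-)-\phi(s_1)$ of $\phi$. Add $\varepsilon J$ and apply Theorem~\ref{thm:main}, with $s_1\to1$ and $\varepsilon\to0$. This proves the first item.

For $\phi\in\K$, the set $\{\phi<0\}$ is $\emptyset$, $[0,1]$, or $[0,s_0)$ with $0<s_0\le1$. The profiles $J-c$, $c\in\R$, realize all of these, which proves the second item.

For the third, $\phi-\varepsilon J$ is convex and nondecreasing on $[0,s_1]$ for small $\varepsilon$. Extend it by its tangent at $s_1$ to obtain $\phi_0$.
\end{proof}

In particular, the interpolation bound $\omega_p\le(1-s)\alpha+s\,\omega_1$ is the best possible bound in terms of $p$, $\alpha$ and $\omega_1$ alone.

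\section{Uniform growth rates for smooth kernels}\label{sec:smooth}

The measure of Theorem~\ref{thm:main} has a nonconstant profile, so it lies outside the class of \cite{BAB}. Its approximations lie inside that class. They show what is lost if the constant $C$ of \cite[Theorem~6]{BAB} may depend on the kernel only through its support, its $L^1$ norm and a bound on its spectral abscissa.

\begin{thm}[Prescribed uniform rates]\label{thm:smooth}
Let $\phi$ and $\tau$ be as in Theorem~\ref{thm:main}. There is a sequence of real kernels $\mu_k\in C_c^\infty((\tau,\tau+1))$, bounded in $L^1$, all of whose characteristic roots satisfy $\Re z<\phi(0)$, with the following property. For every $p\in[1,\infty]$, estimate \eqref{eq:est} in $L^p$ holds with a constant independent of $k$ if $\omega>\phi(s(p))$, and does not if $\omega<\phi(s(p))$.
\end{thm}

\begin{proof}
Assume again that $\phi(0)=0$, and take the kernels \eqref{eq:mu}. By \eqref{eq:inv}, $\|\mu_k\|_2<1$. So $\mu_k$ has spectral radius less than one in $L^1(\R)$. Hence $G_k=\sum_j(-\mu_k)^{*j}$ is a finite measure, and there is no root with $\Re z\ge0$.

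The total variations of $\mu_k$ and $G_k$ on $[0,\tau+1]$ are bounded in $k$. We may therefore work with \eqref{eq:T} and, by duality, with $p\le2$. For $\omega>\phi(s)$, the uniform estimate follows from \eqref{eq:Neumann} for all but finitely many indices, and from the finiteness of $G_k$ for the others. Conversely, a uniform estimate \eqref{eq:T} passes to the weak limit point $\mu$, and then $\omega\ge\phi(s)$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
Take $\phi=J-J(1/3)$. By \cite[Theorem~6]{BAB}, each of these equations decays in every state space, at every rate smaller than $J(1/3)$. The family is nevertheless uniformly exponentially stable in $L^p$ if and only if $3/2<p<3$.
\end{rem}

\section{Conclusion}

For general measure kernels, the spectral criterion of \cite{BAB} remains valid in $L^2$ and in no other space of its list. Up to uniform closure, the growth rate can be any convex nondecreasing function of $|2/p-1|$, and a dense class of these functions is attained exactly by scalar equations. Our construction needs the term $\varepsilon J$ and a long delay. It remains open whether a nonconstant affine profile is attained exactly, and which profiles occur when the dimension and the maximal delay are both fixed.

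\appendix
\section{Proof of Lemma~\ref{lem:block}}\label{app}

We need four auxiliary propositions. Let $q=2$ or $q=4^j$ with $j\ge1$, and let $\Gamma_q$ be the power of $\Z_2$ with $q$ elements, with counting measure. Set
\[
U_2=\delta_1,\qquad U_4=\tfrac12(\delta_{00}+\delta_{01}+\delta_{10}-\delta_{11}),\qquad U_{4^j}=U_4^{\otimes j}.
\]
The Fourier transform of $U_q$ takes the values $\pm1$, so $U_q$ is a self-adjoint involution. For $q\ge4$, its matrix is $q^{-1/2}$ times a Hadamard matrix, and $\|U_q\|_1=\sqrt q$. Put $\ell=\frac12\log(q-1)$, and define $\psi_q$ and $h$ on $[0,1]$ by
\begin{equation}\label{eq:psi}
\sinh\psi_q(s)=\sup_{y>0}\frac{\sinh(sy)}{\cosh(y-\ell)},\qquad h:=\sinh\psi_2.
\end{equation}
The supremum is convex, nondecreasing and lower semicontinuous in $s$, hence continuous. We have $\psi_q(0)=0$, $\cosh\psi_q(1)=\sqrt q$ and $h(1)=1$. The number $h(s)$ is known as the numerical radius of the rotation by a right angle in the real $\ell^p$ plane (see \cite{MM}).

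\begin{prop}\label{prop:calc}
Write $\psi=\psi_q$. For $0<s<1$, the supremum in \eqref{eq:psi} is attained at a unique $y>\ell$. With $x=y-\ell$ and $v=sy$,
\begin{gather*}
\tanh x\tanh v=s,\qquad\cosh^2\psi=(1-s^2)\cosh^2v,\qquad\psi'\le y,\\
0\le\psi''\le2J'',\qquad\ell\le\psi'\le\ell+1+2J'.
\end{gather*}
Moreover, $h''\le CJ''$ and $h'\ge(1+J')/C$ for an absolute constant $C$.
\end{prop}

\begin{proof}
The logarithmic derivative in $y$ of the quotient in \eqref{eq:psi} is $s\coth(sy)-\tanh(y-\ell)$. It decreases strictly from $+\infty$ to $s-1$. At its zero, $\tanh x=s\coth v$, so
\begin{equation}\label{eq:sech}
\frac1{\cosh^2x}+\frac{s^2}{\sinh^2v}=1-s^2.
\end{equation}
This gives the formula for $\cosh^2\psi$. Implicit differentiation gives $y'=\beta/(1-s^2)$, where $\beta=\coth v-v/\sinh^2v\in[0,1]$. For $g=\sinh\psi$, we get $g'=gy\coth v$ and then $g''/g=y^2+\beta^2/(1-s^2)$. Using \eqref{eq:sech} and $g''/g=\psi''\coth\psi+\psi'^2$, we obtain
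\[
\psi'^2=y^2-\frac{v^2}{(1-s^2)\sinh^2v},\qquad\psi''=\frac{\tanh\psi}{1-s^2}\Big(\beta^2+\frac{v^2}{\sinh^2v}\Big).
\]
Since $\psi'(0)=\sup_yy/\cosh(y-\ell)\in[\ell,\ell+1]$, the bounds on $\psi$ follow.

For $q=2$, we get $h''\le2\sqrt2J''+(1+2J')^2\le CJ''$ by \eqref{eq:J2}. By convexity, $h'\ge h'(0)\ge1/\cosh1>1/2$. Finally, $\tanh y\ge s$ gives $h'\ge hy\ge sJ'/2$.
\end{proof}

For $1<p\le2$, the numerical range of an operator $U$ on a finite-dimensional $L^p$ space is
\[
W_p(U)=\{\langle Uf,f^*\rangle:\|f\|_{L^p}=1\},\qquad f^*:=|f|^{p-2}f
\]
(see \cite{BD}). For $\psi\ge0$, let $\E(\psi)=\{w\in\C:|w+1|+|w-1|\le2\cosh\psi\}$. This is a filled ellipse with boundary $\{\cosh(\psi+it):t\in\R\}$.

\begin{prop}\label{prop:range}
For $1<p\le2$, we have $W_p(U_q)\subset\E(\psi_q(s))$. If $p<2$, then $W_p(U_q)$ contains a boundary point $\cosh(\psi_q(s)+it_0)$. One can take $t_0=\pi/2$ if $q=2$. If $q\ge4$ and $s\le1/2$, one can take $|\cos t_0|\le c_*$, for an absolute constant $c_*<1$.
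\end{prop}

\begin{proof}
Let $w=\langle U_qf,f^*\rangle$. The orthogonal projections $\Pi_\pm=(I\pm U_q)/2$ satisfy $(1\pm w)/2=\langle\Pi_\pm f,\Pi_\pm f^*\rangle$. By the Cauchy--Schwarz inequality,
\[
\tfrac12(|w+1|+|w-1|)\le\|f\|_{L^2}\|f^*\|_{L^2}=\sqrt{S_+S_-},\qquad S_\pm:=\sum_im_i^{1\pm s},\quad m_i:=|f(i)|^p.
\]
This settles the case $s=0$. For $0<s<1$, take a probability vector $(m_i)$ that maximizes $S_+S_-$. It is not uniform. It has no zero entry, since $u^{1-s}$ has infinite slope at $0$. Freeze $S_\pm$ and set $R(u)=u^{1+s}/S_++u^{1-s}/S_-$. Then $R'(m_i)$ does not depend on $i$. As $R''$ is first negative and then positive, the $m_i$ take exactly two values, and $R''>0$ at the larger one. If this value $u$ occurred twice, replacing the two entries by $u\pm\eta$ would increase $\log(S_+S_-)$ by $R''(u)\eta^2+o(\eta^2)$. So, up to order, $(m_i)$ is proportional to $(e^{2y},1,\dots,1)$ for some $y>0$. For this vector, $S_+S_-=1+\sinh^2(sy)/\cosh^2(y-\ell)$, which proves the inclusion.

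Next, write $U_q\delta_0=\kappa\delta_0+\kappa'e_1$. Here $e_1$ is a real unit vector of $L^2$ that vanishes at $0$ and has constant modulus elsewhere, $\kappa=0$ for $q=2$, $\kappa=q^{-1/2}$ otherwise, and $\kappa'=\sqrt{1-\kappa^2}$. Since $U_q^2=I$, we have $U_qe_1=\kappa'\delta_0-\kappa e_1$. Take $y,x,v$ from Proposition~\ref{prop:calc}. Let $f$ be the unit vector of $L^p$ such that $|f|^p$ is proportional to $(e^{2y},1,\dots,1)$, with the large entry at $0$, such that $f(0)>0$, and which has the phase of $e^{-i\vartheta}e_1$ elsewhere. Then
\[
w:=\langle U_qf,f^*\rangle=\kappa\tanh x+\kappa'\,\frac{\cosh(v+i\vartheta)}{\cosh x}.
\]
For $q=2$, the choice $\vartheta=\pi/2$ gives $w=ih(s)$. For $q\ge4$, choose $\vartheta\in(0,\pi/2)$ with
\begin{equation}\label{eq:theta}
\cos\vartheta=e^{-\ell}\frac{\cosh v}{\sinh x}=e^{-y}\Big(\cosh(sy)+\frac{\sinh(sy)}s\Big)\le1-e^{-y}\big(\cosh y-\cosh(sy)\big)<1.
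\end{equation}
Use $\kappa'e^{-\ell}=\kappa$ and $\cosh^2\psi\cosh^2x=\sinh^2x+\cosh^2v$, where $\psi=\psi_q(s)$. They give
\[
w=(\kappa\coth x\cosh\psi)\cosh\psi+i(\kappa'\sin\vartheta)\sinh\psi,\qquad(\kappa\coth x\cosh\psi)^2+(\kappa'\sin\vartheta)^2=1.
\]
Hence $w=\cosh(\psi+it_0)$ with $\sin t_0=\kappa'\sin\vartheta$. For $s\le1/2$, this is bounded away from zero by \eqref{eq:theta}, because $y>\ell\ge\frac12\log3$ and $\kappa'\ge\sqrt3/2$.
\end{proof}

Averaging many copies of $U_q$ makes its numerical range behave like a spectrum. On $\Gamma_q^d$, set $A_{q,d}:=d^{-1}\sum_{i=1}^dU_q^{(i)}$, where $U_q^{(i)}$ acts on the $i$-th coordinate. For an entire function $F$, the measure $F(A_{q,d})$ is defined by the convolution power series.

\begin{prop}\label{prop:avg}
Let $F$ be entire, $1\le p\le2$ and $\eta>0$. Then $\|F(A_{q,d})\|_2\le\max_{[-1,1]}|F|$, and
\[
\|F(A_{q,d})\|_p\le\frac{\cosh\eta}{\cosh\eta-1}\ \max_{\partial\E(\psi_q(s)+\eta)}|F|.
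\]
If $\|f\|_{L^p}=\|g\|_{L^{p'}}=\langle f,g\rangle=1$, then $\langle F(A_{q,d})f^{\otimes d},g^{\otimes d}\rangle\to F(\langle U_qf,g\rangle)$ as $d\to\infty$.
\end{prop}

\begin{proof}
The first bound is the spectral theorem. Let $p>1$ and $\psi=\psi_q(s)$. Splitting $\Gamma_q^d$ into fibers shows that $W_p(U_q^{(i)})$ lies in the convex hull of $W_p(U_q)$. Hence $W_p(A_{q,d})\subset\E(\psi)$. Pairing $(z-A_{q,d})f$ with $f^*$ then gives $\|(z-A_{q,d})^{-1}\|_p\le1/\operatorname{dist}(z,\E(\psi))$. The curve $\partial\E(\psi+\eta)$ has length at most $2\pi\cosh(\psi+\eta)$. Its distance to $\E(\psi)$ is at least
\[
\cosh(\psi+\eta)-\cosh\psi\ge(1-1/\cosh\eta)\cosh(\psi+\eta).
\]
Cauchy's formula gives the second bound, and $p=1$ follows by continuity in $p$.

In the expansion of $\langle A_{q,d}^jf^{\otimes d},g^{\otimes d}\rangle$ as an average of $d^j$ terms, each term with distinct indices equals $\langle U_qf,g\rangle^j$. The proportion of the other terms tends to zero, and all terms are bounded by $\|U_q\|_1^j$. Dominated convergence in the power series concludes the proof.
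\end{proof}

We now produce tangents of any required slope. Fix $s_0\in(0,1)$ and write
\[
\Rem\Psi(s):=\Psi(s)-\Psi(s_0)-\Psi'(s_0)(s-s_0).
\]
Note that
\begin{equation}\label{eq:RJ}
\Rem J(s)\ge\frac{(s-s_0)^2}2,\qquad\Rem J(1)=\log\frac2{1+s_0}\ge\frac{1-s_0}2.
\end{equation}
Below, $C_M$ denotes constants that depend only on $M$. Once $q$ is chosen, $w_0$ denotes the boundary point given by Proposition~\ref{prop:range} for $s=s_0$.

\begin{prop}\label{prop:tangent}
Let $\Phi$ be $(M,\Lambda)$-admissible, with $\Lambda$ large in terms of $M$, and let $0<s_0<1$. There are $q\ge4$, an entire function $F$, a number $b\in[0,C_M]$ and a smooth function $\Theta$ on $[0,\psi_q(1)+1]$ with $|\Theta'|\le\Lambda/32+C_M$, such that:
\begin{enumerate}
\item $|F|\le e^{\Theta(\psi)}$ on $\partial\E(\psi)$ for all $\psi$ in this interval, with equality at $w_0$;
\item $\Psi:=\Theta\circ\psi_q+bh$ satisfies $\Psi(s_0)=\Phi(s_0)$, and $\Psi\le\Phi-\frac\Lambda2\Rem J$ on $[0,1]$;
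\item if $s_0>1/2$, then $q\ge1/(1-s_0)$, $F(w)=e^a(w\cos\vartheta+i\sin\vartheta)$ and $\Theta=a+\log\cosh$, for some real $a,\vartheta$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $K=\Phi'(s_0)$. Admissibility gives $K\ge\Lambda J'(s_0)$ and $\Rem\Phi\ge\Lambda\Rem J$. We may multiply $F$ by $e^a$ and add $a$ to $\Theta$. So, for the second item, it suffices to achieve
\begin{equation}\label{eq:goal}
\Psi'(s_0)=K,\qquad\Rem\Psi\le\tfrac\Lambda2\Rem J.
\end{equation}

\emph{Case $s_0>1/2$.} Here $J'(s_0)>\frac12\log3>\frac12$. For $\Lambda\ge7$, there is a largest $q=4^j$, $j\ge1$, with $\ell+1+2J'(s_0)\le K$. Consecutive values of $\ell$ differ by less than one, so
\[
\ell>K-2-2J'(s_0)\ge J'(s_0),\qquad q\ge e^{2\ell}\ge1/(1-s_0).
\]
Set $F(w)=\frac12e^{i\vartheta}(w+1)+\frac12e^{-i\vartheta}(w-1)$, with $\vartheta$ chosen so that the two terms have the same argument at $w_0$. The first item holds with $\Theta=\log\cosh$.

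The function $\Psi_1=\log\cosh\psi_q$ is convex and vanishes at $0$. By Proposition~\ref{prop:calc},
\[
\ell-2\le\frac{\ell s_0-\log2}{s_0}\le\frac{\Psi_1(s_0)}{s_0}\le\Psi_1'(s_0)\le\ell+1+2J'(s_0).
\]
Thus $0\le K-\Psi_1'(s_0)\le4+2J'(s_0)$, and $b:=(K-\Psi_1'(s_0))/h'(s_0)$ is bounded by an absolute constant. On $[1/4,1)$, the same proposition gives
\[
\Psi_1''\le\psi_q''+\frac{\psi_q'^2}{\cosh^2\psi_q}\le\Big(2+\frac{v^2}{s^2\cosh^2v}\Big)J''\le18J'',
\]
so $\Rem\Psi_1\le18\Rem J$ on $[1/4,1]$. The function $\Psi_1-\psi_q$ is nonincreasing with values in $[-\log2,0]$. For $s<1/4$, this and \eqref{eq:RJ} give $\Rem\Psi_1\le2\Rem J+\log2\le34\Rem J$. As $\Rem h\le C\Rem J$, we obtain \eqref{eq:goal} for large $\Lambda$.

\emph{Case $s_0\le1/2$.} Here $0\le K\le M\Lambda$. Take the smallest $q=4^j$ with $\ell\ge32M$. Write $w_0=\cosh u_0$, where $u_0=\psi_0+it_0$ and $\psi_0=\psi_q(s_0)$, and put $c_0=\cos t_0$. For an integer $k\ge0$, define a polynomial $P_k$ by
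\[
P_k(\cosh u)=e^{ku}\sinh^2\frac{u+u_0}2+e^{-ku}\sinh^2\frac{u-u_0}2.
\]
This is possible because the right-hand side is a Laurent polynomial in $e^u$ and is even in $u$. Let $u=\psi+it$ with $\psi\ge0$, and let $c=\cos t$. The identity $2|\sinh(z/2)|^2=\cosh\Re z-\cos\Im z$ gives
\[
|P_k(\cosh u)|\le e^{k\psi}(\cosh\psi\cosh\psi_0-cc_0),
\]
with equality at $u_0$. For real $\beta$, set $F_k(w)=P_k(w)e^{\beta w-w^2}$. Then $\log|F_k(\cosh u)|\le k\psi+\Xi(\psi,c)$, with equality at $u_0$, where
\[
\Xi(\psi,c)=\log(\cosh\psi\cosh\psi_0-cc_0)+\beta c\cosh\psi-c^2\cosh2\psi+\sinh^2\psi.
\]
Choose $\beta$ so that $\partial_c\Xi(\psi_0,c_0)=0$. The argument of the logarithm is at least $1-c_*$. Hence $\beta$, and the derivatives of $\Xi$ up to order three on $[0,\psi_q(1)+1]\times[-1,1]$, are bounded by $C_M$. Since $\partial_c^2\Xi\le-2$,
\[
\Xi(\psi,c)\le\xi(\psi):=\Xi(\psi,c_0)+\tfrac14\big(\partial_c\Xi(\psi,c_0)\big)^2,
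\]
with equality at $(\psi_0,c_0)$. So the first item holds for $F_k$ and $\Theta_k(\psi)=k\psi+\xi(\psi)$, and $|\xi'|,|\xi''|\le C_M$.

The slopes $K_k=(\Theta_k\circ\psi_q)'(s_0)$ form an arithmetic progression with $|K_0|\le C_M$ and with step $\psi_q'(s_0)\in[32M,C_M]$. If $K\ge K_0$, take the largest $k$ with $K_k\le K$, so that $k\le\Lambda/32+C_M$, and set $F=F_k$, $\Theta=\Theta_k$ and $b=(K-K_k)/h'(s_0)$. If $K<K_0$, set $F=1$, $\Theta=0$ and $b=K/h'(s_0)$. In both situations $0\le b\le C_M$ and $\Psi'(s_0)=K$. Proposition~\ref{prop:calc} and \eqref{eq:J2} give $\Psi''\le(\Lambda/16+C_M)J''$, which implies \eqref{eq:goal} for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We first construct complex measures $\gamma_d$ on finite groups. We estimate them in the norm $\|\gamma\|_*:=\|\Re\gamma\|_1+\|\Im\gamma\|_1$, which is submultiplicative for convolutions and tensor products.

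Suppose that $s_0<1$. With the data of Proposition~\ref{prop:tangent}, set
\[
\gamma_d:=F(A_{q,d})\otimes\exp(-ibA_{2,d}).
\]
We have $|e^{-ibw}|\le e^{b\sinh\psi}$ on $\E(\psi)$. Apply Proposition~\ref{prop:avg} to $F^j$ and $e^{-ijbw}$, with a sufficiently small parameter in place of $\eta$. Since $|\Theta'|$ and $b$ are bounded in terms of $M$ and $\Lambda$, and $\Psi\le\Phi$, we obtain
\[
\|\gamma_d^{*j}\|_p\le C(\eta,M,\Lambda)\,e^{j(\Phi(s)+\eta)},\qquad\|\gamma_d\|_2\le e^{\Psi(0)}\le e^{\Phi(0)}.
\]
Next use the points $w_0\in W_{p_0}(U_q)$ and $ih(s_0)\in W_{p_0}(U_2)$. Proposition~\ref{prop:avg} provides unit vectors $f_d\in L^{p_0}$ and $g_d\in L^{p_0'}$ such that
\begin{equation}\label{eq:zeta}
\langle\gamma_d^{*j}*f_d,g_d\rangle\xrightarrow[d\to\infty]{}\zeta^j\quad(j\ge0),\qquad|\zeta|=e^{\Phi(s_0)},
\end{equation}
namely with $\zeta=F(w_0)e^{bh(s_0)}$.

We check that $\|\gamma_d\|_*\le e^{-(1-s_0)}$ and $\|\gamma_d\|_2\le\sqrt{1-s_0}$ when $\Lambda$ is large in terms of $M$. Note that $\|\exp(-ibA_{2,d})\|_*\le e^b=e^{bh(1)}$, and that $\Psi(1)\le-\Lambda(1-s_0)/4$ by \eqref{eq:RJ}. If $s_0\le1/2$, Proposition~\ref{prop:avg} with $p=\eta=1$ gives
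\[
\|\gamma_d\|_2\le\|\gamma_d\|_*\le6\,e^{\Psi(1)+\Lambda/32+C_M}\le6\,e^{-3\Lambda/32+C_M}\le e^{-1},
\]
which suffices. If $s_0>1/2$, then $e^{\Psi(1)}=e^{a+b}\sqrt q$ and $1/q\le1-s_0$. Therefore
\[
\|\gamma_d\|_*\le e^{a+b}\sqrt{q+1}\le e^{\Psi(1)+1/(2q)}\le e^{-(1-s_0)},\qquad\|\gamma_d\|_2\le e^a\le q^{-1/2}\le\sqrt{1-s_0}.
\]

If $s_0=1$, take instead $\gamma_d=q^{-1/2}A_{q,d}$, with $q\ge4$ and $q^{-1/2}\le\min(1/k,e^{\Phi(0)})$. Then $\|\gamma_d\|_*\le1$ and $\|\gamma_d\|_2\le q^{-1/2}$. Proposition~\ref{prop:avg}, applied with $p=1$ to the vectors $\delta_0$ and $\operatorname{sgn}U_q$, gives \eqref{eq:zeta} with $\zeta=1$.

It remains to make the measure real and $\zeta$ positive. Let $\Gamma$ be the group that carries $\gamma_d$. On $\Z_4$, the measure $\varpi=\frac14\sum_{l=0}^3i^{-l}\delta_l$ and its conjugate are idempotents of norm one whose convolution is zero. For $0<c<1$ and $\vartheta\in\T$, define on $\Gamma\times\Z_4\times\T$
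\[
\sigma:=c\,(\gamma_d\otimes\varpi+\bar\gamma_d\otimes\bar\varpi)\otimes\delta_\vartheta.
\]
This measure is real, and
\[
\|\sigma\|_1=c\|\gamma_d\|_*,\qquad\|\sigma\|_2=c\|\gamma_d\|_2,\qquad\|\sigma^{*j}\|_p\le2\|\gamma_d^{*j}\|_p.
\]
So (ii) and (iv) hold. Let $f$ and $g$ be the products of $f_d$ and $g_d$ with the character $(l,x)\mapsto i^{-l}e^{2\pi ix}$ of $\Z_4\times\T$, normalized in $L^{p_0}$ and $L^{p_0'}$. Translation by $2\in\Z_4$ changes the signs of $\sigma$ and $f$, which is (i). Moreover,
\[
\langle\sigma^{*j}*f,g\rangle=(ce^{-2\pi i\vartheta})^j\langle\gamma_d^{*j}*f_d,g_d\rangle.
\]
Choose $\vartheta$ with $e^{-2\pi i\vartheta}\zeta>0$, then $d$ large and $c$ close to $1$. By \eqref{eq:zeta}, this gives (iii).

Finally, embed the finite group $\Gamma\times\Z_4$ in a torus, and extend $f$ and $g$ to be constant on the translates of a fundamental domain. With normalized Haar measures, this changes none of the norms or pairings above.
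\end{proof}

\end{document}
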